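# Convexity and exact basic scenarios for chance-constrained problems with skewed and heavy-tailed coefficients

Claude

*Autonomous unpublished manuscript*

**Abstract**

This paper studies linear chance constraints in nonnegative variables with independent coefficients. Up to location and scale, each coefficient follows a law from a fixed family of smooth densities on a half-line. These densities satisfy a regularity condition and decay at least like a power with exponent greater than 2. Any finite list of lognormal, Weibull, gamma and finite-mean Pareto laws qualifies. The constraint is proved to be convex when the tolerance is below a threshold. This threshold is not explicit, but it depends only on the family, and not on the number of variables, the locations or the scales. As a consequence, Klopfenstein's basic scenarios alone describe the feasible set exactly, for binary, integer and continuous variables. The exponent 2 cannot be reached.

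*keywords:* chance-constrained programming, convexity, basic scenarios, heavy tails

## 1 Introduction

A chance constraint $\mathbb P(Ax\le b)\ge 1-\varepsilon$ can be written $q(x)\le b$, where $q(x)$ is the $(1-\varepsilon)$-quantile of $Ax$. When $q$ is convex, the constraint is exactly a robust constraint, and it can be handled by linear cuts. In general $q$ is not convex, and safe robust models are conservative [1].

Convexity is classical for gaussian coefficients [12]. It extends to radial laws [4] and to symmetric log-concave laws [15]. Stable laws can be treated through explicit formulas (see e.g. [11]). Henrion and Strugarek [10] obtained convexity at small tolerances for densities which decrease fast enough, when the randomness lies in the right hand side. These results leave aside usual models of demands and durations, such as lognormal or Pareto coefficients.

For such laws, the published results that we know are asymptotic. They give subadditivity of the quantile [5, 7], curvature properties [8] or scaling limits [2] as $\varepsilon\to0$, for a fixed random vector. Uniformity in the dimension is a real obstacle. For a few heavy-tailed terms, a violation comes from one large coefficient. For many terms, it may come from a collective gaussian deviation [16]. However small $\varepsilon$ is, the two mechanisms can compete in some dimension.

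Klopfenstein [14] solved 0-1 problems without any convexity. He introduced *basic scenarios*, which are deterministic coefficient vectors for which every solution must be feasible. He obtained an exact description by adding exponentially many inequalities of another type. In his framework, uncertain coefficients must multiply binary variables. Non-dominated scenarios and exact separation are obtained efficiently for identically distributed perturbations.

In the current paper, $q$ is proved to be convex at small tolerances, uniformly in the dimension, for a large class of independent skewed and heavy-tailed coefficients. Section 2 gives the assumptions and the main theorem, which is proved in Section 3. Section 4 deduces that basic scenarios are exact and identifies the optimal ones. Section 5 shows the limits of the result.

## 2 Notations and preliminaries

### 2.1 Main framework

Let $\xi>0$ be a random variable (r.v.) with finite mean $m$, whose density $f$ is positive and $C^1$ on $(0,\infty)$. Its *Stein kernel* [3, 18] is

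$$\kappa(y)=\frac1{f(y)}\int_y^\infty (z-m)f(z)\,dz .$$

**Definition 1** *A family $\mathcal F$ of such laws, normalized to have mean 1, is* admissible *if there are constants $\beta_0>2$ and $C_0>0$, common to the family, such that:*

*(A1) $y f'(y)\le-\beta_0f(y)$ for all $y\ge C_0$;*

*(A2) $-C_0\le\kappa'(y)\le C_0\big(1+\sqrt{\kappa(y)}\big)$ for all $y>0$;*

*(A3) $\inf_{\mathcal F}\mathbb P(\xi>y)>0$ for all $y$.*

Condition (A3) is automatic for a finite family. The Appendix checks that every finite list of lognormal, Weibull and gamma laws, and of finite-mean Pareto, beta prime and inverse gamma laws, is admissible.

Let $I=\{1,\dots,n\}$. The coefficients are

$$A_i=\mu_i+s_i(\xi_i-1),\qquad \mu_i\in\mathbb R,\quad s_i\ge0,$$

where the $\xi_i$ are independent, with possibly different laws in $\mathcal F$. For $x\in\mathbb R^n_+$, we denote

$$q(x)=\min\{b\mid \mathbb P(Ax\le b)\ge1-\varepsilon\}.$$

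**Theorem 1** *For every admissible family $\mathcal F$, there is $\varepsilon_0>0$ with the following property. For all $n$, all $\mu$ and $s$, all choices of laws in $\mathcal F$, and all $\varepsilon\in(0,\varepsilon_0]$, the function $q$ is convex on $\mathbb R^n_+$.*

The constants of the proof are not optimized, and they would give a very small $\varepsilon_0$. No claim is made for a specific tolerance such as $0.05$.

### 2.2 Extensions

**Several rows.** Separate chance constraints are handled row by row.

**Correlated coefficients.** Theorem 1 also holds for factor models $Ax=\mu x+\sum_k\xi_k(Bx)_k$ with a matrix $B\ge0$, by linear substitution.

**Gaussian coefficients.** These may be mixed with the others, using the threshold of $\mathcal F$ enlarged by the exponential law. Indeed, replace each of them by a normalized sum of $r$ exponential r.v.s. The threshold does not depend on $r$, and the quantiles converge by the central limit theorem.

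## 3 Convexity of the chance constraint

It suffices to treat $\mu=0$ and $s=(1,\dots,1)$. Until the end of Proposition 1, all components of $x$ are positive. We denote

$$X_j=x_j(\xi_j-1),\qquad S_T=\sum_{j\in T}X_j,\qquad S=S_I .$$

Let $f_j$ be the density of $X_j$, let $g_j(y)=\mathbb E[X_j;X_j>y]$, and let $\kappa_j=g_j/f_j$. Then

$$g_j'=-yf_j=-\frac{y}{\kappa_j}\,g_j,\qquad \kappa_j'=-y-\kappa_j\frac{f_j'}{f_j}. \tag{1}$$

Fix $\beta\in(2,\beta_0)$. The letters $C$ and $c$ denote positive constants which depend only on $\mathcal F$. Further dependence is shown by subscripts.

### 3.1 The scale of a solution

Let $\omega(y)=y^2$ for $|y|\le1$, and $\omega(y)=2|y|-1$ otherwise. In the spirit of Klass [13], define $\sigma=\|x\|$ by

$$\sum_j\mathbb E\,\omega(X_j/\sigma)=1.$$

Since $\omega$ is convex and even, this defines a norm.

**Lemma 1** *We have:*

*(i) $\sum_jx_j^2\le C\sigma^2$, and hence $X_j\ge-C\sigma$;*

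*(ii) $\kappa_j(y)\le C(x_j^2+y^2)$ and $-C\sigma\le\kappa_j'\le C(\sigma+\sqrt{\kappa_j})$;*

*(iii) $yf_j'(y)\le-\beta f_j(y)$ for $y\ge Cx_j$;*

*(iv) $\mathbb E|S_T|\le3\sigma$ for all $T$, and $\sum_j\mathbb E\min(X_j^2,r^2)\le\sigma r$ for $r\ge\sigma$.*

**Proof:** Point (i) follows from (A3) and $\mathbb E\,\omega(X_j/\sigma)\ge\mathbb P(\xi_j>2)\,\omega(x_j/\sigma)$.

By (A1), $\kappa(y)\le y^2/(\beta_0-2)$ for $y\ge C_0$. The lower bound in (A2) then bounds $\kappa$ on $(0,C_0]$. Since $\kappa_j(y)=x_j^2\kappa(1+y/x_j)$, we obtain (ii). The same change of variable in (A1) gives (iii).

For (iv), split each $X_j$ according to whether $|X_j|\le\sigma$, and center both parts. The sum of the small parts has variance at most $\sigma^2$. The sum of the large parts has $L^1$ norm at most $2\sigma$. Finally, $\min(y^2,r^2)\le\sigma r\,\omega(y/\sigma)$. □

The next lemma shows that a small tolerance forces the quantile to be much larger than $\sigma$.

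**Lemma 2** *For every $L>0$, there is $\varepsilon_0>0$, depending only on $L$ and $\mathcal F$, such that $\mathbb P(S>L\sigma)>\varepsilon_0$.*

**Proof:** Take $\sigma=1$, and let $a>0$ be a small constant. If some $x_j\ge a$, then

$$\mathbb P(S>L)\ge\mathbb P(X_j>L+6)\,\mathbb P(S_{I\setminus j}\ge-6).$$

This is bounded below by (A3) and Lemma 1(iv).

Otherwise, let $Y_j=\min(X_j,1)$ and $d_j=\mathbb E\,\omega(X_j)\le4a$. Lemma 1(iii) gives $\mathbb E[X_j;X_j>1]\le\frac{\beta-1}{\beta-2}\mathbb P(X_j>1)$. Hence

$$-d_j\le\mathbb EY_j\le0,\qquad c\,d_j\le\mathbb EY_j^2\le d_j.$$

Choose $\lambda\ge1$ such that $m=c\lambda^2/3-\lambda\ge2\lambda L+2$. Then take $a\le\min(1/\lambda,1/(4m))$. Since $e^y\ge1+y+y^2/3$ for $y\ge-1$, we have

$$\mathbb Ee^{\lambda Y_j}\ge1+md_j\ge e^{md_j/2},\qquad \mathbb Ee^{2\lambda Y_j}\le1+e^{2\lambda}d_j.$$

Recall that $\sum_jd_j=1$. Thus $\exp(\lambda\sum_jY_j)$ has mean at least $e^{\lambda L+1}$ and second moment at most $\exp(e^{2\lambda})$. As $S\ge\sum_jY_j$, the Paley–Zygmund inequality concludes. □

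### 3.2 Integration by parts on the constraint

For $t>0$, let $\Sigma_t$ be the bounded simplex $\{X_j>-x_j\ \forall j,\ S=t\}$. For a function $\varphi$ of the outcome, we denote

$$\langle\varphi\rangle=\mathbb E\big[\varphi\cdot f_j(t-S_{I\setminus j})\big],\qquad\text{with $\varphi$ evaluated at } X_j=t-S_{I\setminus j}. \tag{2}$$

This does not depend on $j$. It is the density of $S$ at $t$, multiplied by $\mathbb E[\varphi\mid S=t]$.

If $\varphi$ is continuous and bounded, then $\langle\varphi\rangle$ is continuous in $(x,t)$. To see this, split $\varphi$ with the weights $X_j^+/\sum_kX_k^+$, and use index $j$ in (2) for the $j$-th part. Only values of $f_j$ on $[0,\infty)$ then occur, so dominated convergence applies.

From now on, $\kappa_j$ and $\kappa'_j$ stand for their values at $X_j$, and we set

$$K=\sum_j\kappa_j,\qquad p_j=\frac{\kappa_j}K,\qquad \bar v=\sum_jp_jv_j,\qquad D_vG=\sum_j\kappa_j(v_j-\bar v)\,\partial_jG.$$

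The derivative $D_v$ is tangent to $\Sigma_t$. Moreover $K$ is bounded away from 0 on $\Sigma_t$, since some $X_j\ge t/n$.

Given $u\in\mathbb R^n$, we introduce

$$U=\sum_ju_jX_j,\qquad W=\sum_j\kappa_j(u_j-\bar u)^2,\qquad Z=\sum_jp_j\kappa_j'(u_j-\bar u),\qquad \Lambda=\frac{t(t+\overline{\kappa'})}K-2 .$$

As in [9], the curvature of the constraint is governed by the derivative of a conditional second moment, here $\langle U^2\rangle$. We compute it from Stein's identity, dividing by $K$ as is usual in density formulas [17].

**Lemma 3** *Let $G$ be Lipschitz on $\Sigma_t$. Let $v_j=v_j(X_j)$ be $C^1$ functions such that $v_j$ and $\kappa_jv_j'$ are bounded on bounded sets. Then:*

$$\Big\langle G\Big[\sum_j(X_jv_j-\kappa_jv_j')-t\bar v+\overline{\kappa'(v-\bar v)}+\overline{\kappa v'}\Big]\Big\rangle=\langle D_vG\rangle, \tag{3}$$

$$\langle G\,(U-t\bar u+Z)\rangle=\langle D_uG\rangle, \tag{4}$$

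$$-t\frac{d}{dt}\langle U^2\rangle=\langle Q\rangle,\qquad\text{where } Q=\Lambda U^2-2UZ+2W. \tag{5}$$

**Proof:** Let $\zeta$ be smooth with compact support in $(0,\infty)$. By (1), and since $g_j$ vanishes at $-x_j$,

$$\mathbb E[X_j\varphi_j\zeta(S)]=\mathbb E[\kappa_j\,\partial_j(\varphi_j\zeta(S))].$$

Summing over $j$ gives

$$\frac d{dt}\Big\langle\sum_j\kappa_j\varphi_j\Big\rangle=\Big\langle\sum_j(\kappa_j\partial_j\varphi_j-X_j\varphi_j)\Big\rangle .$$

For the $C^1$ choices below both brackets are continuous, so this holds at every $t>0$.

With $G$ smooth and $\varphi_j=G(v_j-\bar v)$, the left hand side vanishes. Since $\partial_j\bar v=(\kappa_j'(v_j-\bar v)+\kappa_jv_j')/K$, we get (3). Lipschitz functions $G$ follow by mollification in the hyperplane. Taking $v=u$ gives (4).

With $\varphi_j=U^2/K$, we get

$$-t\frac d{dt}\langle U^2\rangle=\langle(\Lambda+2)U^2-2tU\bar u\rangle.$$

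Finally, (4) with $G=U$ reads $t\langle U\bar u\rangle=\langle U^2+UZ-W\rangle$. Substituting proves (5). □

### 3.3 Regular outcomes

Our goal is to prove $\langle Q\rangle\ge0$ when $\sigma/t$ is small. Let $M=\max_jX_j$ and $R=K-\max_j\kappa_j$. For $k\in\{1,2\}$ and parameters $\delta,\eta>0$, define the following subset of $\Sigma_t$:

$$\mathcal R_k=\{K\le k\delta t^2\}\ \cup\ \{M\le(1+k\eta)t,\ R\le k\eta t^2\}.$$

The first part contains the light-tailed deviations. The second one contains the deviations due to a single coefficient. Let $\mathcal E=\Sigma_t\setminus\mathcal R_1$.

**Lemma 4** *There are $\delta,\eta>0$, depending only on $\mathcal F$, such that the following holds when $\sigma/t$ is small enough.*

*(i) On $\mathcal R_2$: $K\le Ct^2$ and $Q\ge c\,(U^2+W)$.*

*(ii) Wherever $K>\delta t^2$: $Z^2\le CW$ and $Q\ge-C(U^2+W)$.*

**Proof:** Lemma 1(ii) and the Cauchy–Schwarz inequality give

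$$\Lambda\ge\frac{t^2}{2K}-2,\qquad Z^2\le C\,\frac{\sigma^2+K}K\,W. \tag{6}$$

This proves (ii) once $\delta$ is fixed. The bound on $K$ in (i) follows from Lemma 1.

For the bound on $Q$, it suffices to show that $\Lambda\ge c$ and $Z^2\le\Lambda W$. Indeed, we then have $Q\ge\Lambda U^2/3+W/2$.

Suppose first that $K\le2\delta t^2$, with $\delta\le1/16$ and $\sigma^2\le\delta t^2$. By (6), $\Lambda\ge t^2/(4K)\ge2$ and $Z^2\le C\delta\Lambda W$. We fix $\delta$ so that $C\delta\le1$.

Consider now a point of $\mathcal R_2$ with $K>2\delta t^2$, and let $\eta\le\delta/2$. If $j$ maximizes $\kappa_j$, then $1-p_j\le\eta/\delta$ and $\kappa_j\ge\delta t^2$. Lemma 1 gives $X_j\ge ct$, so its point (iii) applies. By (1),

$$\kappa_j'\ge\frac{\beta\kappa_j}{X_j}-X_j\ge\frac{\beta p_jK}{(1+2\eta)t}-(1+2\eta)t .$$

All the $|\kappa_k'|$ are at most $Ct$, so $\overline{\kappa'}\ge\kappa'_j-C\eta t$. Hence $\Lambda\ge\beta-2-C\eta$. Furthermore, $Z=\sum_{k\ne j}p_k(\kappa_k'-\kappa_j')(u_k-\bar u)$, so $Z^2\le C\eta W$. Since $\beta>2$, a small $\eta$ concludes. □

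### 3.4 The other outcomes are negligible

The parameters $\delta$ and $\eta$ are now fixed. The next estimate must hold for each index separately, because $u$ may be concentrated on a coefficient of very small scale.

**Lemma 5** *Let $\gamma>0$. If $\sigma/t$ is below a constant depending only on $\gamma$ and $\mathcal F$, then $\langle\kappa_i\mathbf 1_{\mathcal E}\rangle\le\gamma\langle\kappa_i\rangle$ for all $i\in I$.*

**Proof:** Fix $i$, and let $B=\langle\kappa_i\rangle$. Throughout, $\sigma/t$ is small with respect to the parameters already chosen.

*Step 1: decomposition of $\mathcal E$.* Call a set $T$ *$r$-quiet* if $|S_T|\le rt$ and $\sum_{j\in T}X_j^2\le r^2t^2$. By Lemma 1(iv), under the original product law,

$$\mathbb P(T\text{ is not $r$-quiet})\le\frac{4\sigma}{rt}. \tag{7}$$

By Lemma 1, we can fix $\rho\le\min(\eta,1/2)$ such that a point of $\Sigma_t$ lies in $\mathcal R_1$ whenever some set $I\setminus j$ is $\rho$-quiet.

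Let $\theta\in(0,1)$. Call a value $y$ of $X_j$ *$\theta$-large* if $y>2t$ or $\kappa_j(y)>\theta^2t^2$. Such a value is positive, and it satisfies

$$g_j(y)\le C_\theta\, g_j(2t),\qquad f_j(y)\le C_\theta f_j(2t). \tag{8}$$

For $y>2t$, this is monotonicity. Otherwise, $\kappa_j'\ge-C\sigma$ gives $\kappa_j\ge\theta^2t^2/2$ on $[y,2t]$. Then (1) gives $g_j(y)\le e^{4/\theta^2}g_j(2t)$. The bound on $f_j=g_j/\kappa_j$ follows from $\kappa_j(2t)\le Ct^2$.

The set $\mathcal E$ is covered by the following events:

- $E_0$: no $X_j$ is $\theta$-large, and $K>\delta t^2$;
- $E_j$, for $j\in I$: $X_j$ is $\theta$-large, and $I\setminus j$ is not $\rho$-quiet.

*Step 2: the event $E_0$.* The function $h_j=\min(\kappa_j,\theta^2t^2)$ is $\ell$-Lipschitz, with $\ell=C\theta t$. Consider the solution of Stein's equation

$$v_j(y)=\frac{\operatorname{Cov}\big(h_j(X_j),\mathbf 1_{X_j>y}\big)}{g_j(y)},\qquad\text{for which}\quad yv_j-\kappa_jv_j'=h_j-\mathbb Eh_j .$$

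The functions $\ell y\pm h_j(y)$ are nondecreasing, so they are nonnegatively correlated with $\mathbf 1_{X_j>y}$. Hence $|v_j|\le\ell$.

Let $\psi=\min(1,(3-M/t)^+)$, and apply (3) with $G=\kappa_i\psi$. Where $M\le3t$, we have $|X_j|\le3t$, $|\kappa_j'|\le Ct$, $\kappa_j\le Ct^2$ and $|\kappa_jv_j'|\le C\theta t^2$. So the last three terms in the square bracket of (3) are at most $C\theta t^2$ in absolute value. Moreover,

$$|D_vG|\le2\ell\kappa_i\Big(|\kappa_i'|+\frac{\max_j\kappa_j}t\Big)\le C\theta t^2\kappa_i .$$

Lemma 1 also gives $\sum_j\mathbb Eh_j\le C\sigma t$. On $E_0$, we have $\psi=1$ and $\sum_jh_j=K>\delta t^2$. Therefore

$$\delta t^2\langle\kappa_i\mathbf 1_{E_0}\rangle\le\Big\langle G\sum_jh_j\Big\rangle\le C\theta t^2B .$$

*Step 3: lower bounds on $B$.* Let

$$\pi=\sum_{j\ne i}f_j(2t),\qquad\Gamma=\int_{-\infty}^{\rho t/2}g_i(y)\,dy .$$

We claim that

$$B\ge\tfrac12g_i(2t),\qquad B\ge\tfrac12\pi\Gamma,\qquad \pi t\le\sigma/t. \tag{9}$$

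The first bound follows from $B=\mathbb E\,g_i(t-S_{I\setminus i})$, restricted to $|S_{I\setminus i}|\le t$.

For the second one, let $j\ne i$. Consider the event that $X_i\le\rho t/2$ and $I\setminus\{i,j\}$ is $\rho/2$-quiet. On this event, $X_j\in[t/2,2t]$ and all other coordinates are at most $t/4$. So these events are disjoint. By (2) and (7), each one contributes at least $f_j(2t)\Gamma/2$ to $B$.

The third bound follows from $tf_j(2t)\le\mathbb P(X_j>t)$ and Lemma 1(iv).

*Step 4: the events $E_j$.* For $j=i$, relations (2), (7), (8) and (9) give

$$\langle\kappa_i\mathbf 1_{E_i}\rangle\le C_\theta\, g_i(2t)\,\frac\sigma t\le C_\theta\frac\sigma tB .$$

For $j\ne i$, use index $j$ in (2), and split according to whether $X_i\le\rho t/2$. If it is, then $I\setminus\{i,j\}$ is not $\rho/2$-quiet. If it is not, then $\rho t/2<X_i\le t-S_{I\setminus\{i,j\}}$, because $X_j>0$. Since $g_i$ decreases on $[0,\infty)$ and $\mathbb E(t-S_{I\setminus\{i,j\}})^+\le2t$, we obtain

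$$\sum_{j\ne i}\langle\kappa_i\mathbf 1_{E_j}\rangle\le C_\theta\,\pi\Big(\frac\sigma t\,\Gamma+t\,g_i(\rho t/2)\Big).$$

The first term is at most $C_\theta(\sigma/t)B$. For the second one, let $\tau\in(0,1)$ and distinguish two cases.

- If $\kappa_i(\rho t/2)>\tau^2t^2$, then (8) and (9) give $\pi t\,g_i(\rho t/2)\le C_\tau(\sigma/t)B$.
- Otherwise, $\kappa_i\le2\tau^2t^2$ on $[0,\rho t/2]$. By (1), $g_i(\rho t/2)\le e^{-c/\tau^2}g_i(\rho t/4)$. Since $\Gamma\ge(\rho t/4)\,g_i(\rho t/4)$, (9) gives $\pi t\,g_i(\rho t/2)\le Ce^{-c/\tau^2}B$.

Altogether,

$$\langle\kappa_i\mathbf 1_{\mathcal E}\rangle\le\Big(C\theta+C_\theta e^{-c/\tau^2}+C_{\theta,\tau}\frac\sigma t\Big)B.$$

It remains to choose $\theta$, then $\tau$, and finally $\sigma/t$ small enough. □

### 3.5 Proof of the main theorem

**Proposition 1** *There is a constant $L$, depending only on $\mathcal F$, such that $t\mapsto\langle U^2\rangle$ is nonincreasing on $[L\sigma,\infty)$ for every $u\in\mathbb R^n$.*

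**Proof:** Let $N=\sum_i\kappa_iu_i^2=W+K\bar u^2$ and $H=\langle U^2+W\rangle$. Multiplying the bounds of Lemma 5 by $u_i^2$ and summing gives

$$\langle N\mathbf 1_{\mathcal E}\rangle\le\gamma\langle N\rangle. \tag{10}$$

We first compare $\langle N\rangle$ with $H$. Let $K_0=\min(K,t^2)$ and $Y=\langle K_0\bar u^2\rangle$. We have $D_uK=KZ$ and

$$D_u\bar u=\sum_jp_j\kappa_j'(u_j-\bar u)^2\ge-C\sigma W/K.$$

Apply (4) with $G=K_0\bar u$, and use Lemma 4(ii):

$$tY=\big\langle K_0\bar u\,(U+Z\mathbf 1_{K\ge t^2})\big\rangle-\langle K_0D_u\bar u\rangle\le Ct\sqrt{YH}+C\sigma H .$$

Hence $Y\le CH$. Since $K\le CK_0$ outside $\mathcal E$, we get $\langle N\rangle\le CH+\langle N\mathbf 1_{\mathcal E}\rangle$. For $\gamma\le1/2$, (10) then yields

$$\langle N\mathbf 1_{\mathcal E}\rangle\le C\gamma H. \tag{11}$$

We now bound $U^2$ outside $\mathcal R_2$. Let $\chi$ be the truncation to $[0,1]$ of

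$$\min\Big\{\frac K{\delta t^2},\ \max\Big(\frac{M-t}{\eta t},\frac R{\eta t^2}\Big)\Big\}-1 .$$

It equals 0 on $\mathcal R_1$ and 1 outside $\mathcal R_2$. On $\mathcal R_2$ we have $K\le Ct^2$, so the partial derivatives of each smooth piece of $\chi$ are at most $C/t$ in absolute value. By Cauchy–Schwarz, $(D_u\chi)^2\le CW$ almost everywhere.

Apply (4) with $G=U\chi^2$:

$$\langle U^2\chi^2\rangle=\big\langle U\chi\,\big(\chi t\bar u-\chi Z+2D_u\chi\big)+\chi^2W\big\rangle .$$

The right hand side is supported by $\mathcal E$. There $K>\delta t^2$, so $t^2\bar u^2$, $Z^2$, $(D_u\chi)^2$ and $W$ are all at most $CN$. Cauchy–Schwarz gives $\langle U^2\chi^2\rangle\le C\langle N\mathbf 1_{\mathcal E}\rangle$.

With Lemma 4 and (11), we conclude that

$$\langle Q\rangle\ge cH-C\big\langle(U^2+W)\mathbf 1_{\Sigma_t\setminus\mathcal R_2}\big\rangle\ge(c-C\gamma)H .$$

This is nonnegative for a small $\gamma$, and (5) gives the result. □

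**Proof of Theorem 1:** Let $L$ be given by Proposition 1, and let $\varepsilon_0$ be given by Lemma 2. The set $\Omega=\{x\ge0\mid L\|x\|\le1\}$ is convex.

Let $\Psi$ be smooth and nondecreasing, equal to 0 on $(-\infty,1]$ and to 1 on $[2,\infty)$. Take $x\in\Omega$ with positive components and a direction $d$, and set $u_j=d_j/x_j$. The second derivative of $\mathbb E\Psi(S)$ in the direction $d$ is

$$\mathbb E[U^2\Psi''(S)]=-\int_1^2\Psi'(t)\,\frac d{dt}\langle U^2\rangle\,dt\ \ge\ 0 .$$

Differentiation under the expectation is valid, because all the $\xi_j$ are bounded on $\{S\le2\}$, locally uniformly in $x$. By continuity, $\mathbb E\Psi(S)$ is convex on all of $\Omega$. Letting $\Psi$ tend to $\mathbf 1_{(1,\infty)}$ shows that $\mathbb P(S>1)$ is convex on $\Omega$.

Let $\varepsilon\le\varepsilon_0$. By Lemma 2, applied to the positive components of $x$, the set $\{x\ge0\mid\mathbb P(S>1)\le\varepsilon\}$ is contained in $\Omega$. It is therefore convex. This set is $\{q\le1\}$, and $q$ is positively homogeneous and positive outside 0. Hence $q$ is convex. □

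## 4 On basic scenarios

In this section, the assumptions of Theorem 1 hold, with $\varepsilon\le\varepsilon_0$.

### 4.1 Basic scenarios are exact

Following [14], a vector $a$ is a basic scenario if $\mathbb P\big(\sum_{i\in T}(A_i-a_i)\le0\big)<1-\varepsilon$ for every non-empty set $T$ of uncertain indices. The closure $cl(\mathcal B)$ of the set of basic scenarios is thus defined by the inequalities $\sum_{i\in T}a_i\le q(\mathbf 1_T)$.

**Lemma 6** *If $y,z\ge0$ have disjoint supports, then $q(y+z)\ge q(y)+\mu z$.*

**Proof:** Let $V_1,\dots,V_r$ be independent copies of $Az$, independent of $Ay$. Theorem 1 applies to this larger system with the same threshold. So the quantile of $Ay+\frac1r\sum_kV_k$ is at most the common quantile $q(y+z)$ of the r.v.s $Ay+V_k$. Let $r\to\infty$ and use the law of large numbers. □

For $x\ge0$, we define the scenario

$$a(x)=\mathbb E[A\mid Ax=q(x)],$$

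with $a(x)=\mu$ when $Ax$ is deterministic.

**Theorem 2** *Let $\mathcal F$ be admissible and $\varepsilon\le\varepsilon_0$. For all $x,y\in\mathbb R_+^n$:*

$$a(x)\,y\le q(y),\qquad a(x)\,x=q(x),\qquad a(x)\ge\mu .$$

*In particular $a(x)\in cl(\mathcal B)$. For every $P\subseteq\mathbb R^n_+$ and every $b$:*

$$\{y\in P\mid\mathbb P(Ay\le b)\ge1-\varepsilon\}=\{y\in P\mid a(x)\,y\le b\ \ \forall x\in P\}.$$

**Proof:** Let $T=\{i\mid s_ix_i>0\}$, and let $y_T$ denote $y$ with its components outside $T$ set to 0. By independence, $a_i(x)=\mu_i$ for $i\notin T$.

For $i\in T$, $a_i(x)$ is the partial derivative of $q$ at $x_T$. This formula is classical [9]. Here it follows from the implicit function theorem: with the notations of Section 3, the partial derivatives of $\mathbb P(S>t)$ are the continuous functions $\langle X_i\rangle/x_i$ and $-\langle1\rangle<0$.

Convexity and homogeneity now give $a(x)y_T\le q(y_T)$, with equality at $y=x$. Lemma 6 extends the inequality to all of $y$. The equality extends too, since $A(x-x_T)$ is deterministic.

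Finally, for $i\in T$, Lemma 6 gives

$$q(x)-a_i(x)x_i=a(x)(x-x_ie_i)\le q(x-x_ie_i)\le q(x)-\mu_ix_i.$$

Hence $a_i(x)\ge\mu_i$. □

Thus the chance constraint is exactly a robust constraint, whose uncertainty set does not depend on $b$. Moreover $a(\mathbf 1)$ maximizes the sum of the uncertain components over $cl(\mathcal B)$. So it is a non-dominated scenario, and no identical distribution is required.

### 4.2 Consequences for branch-and-cut algorithms

Let $\tilde x\ge0$ be a possibly fractional solution of a relaxation. If $q(\tilde x)\le b$, it satisfies all the inequalities of Theorem 2. Otherwise, $a(\tilde x)\,y\le b$ is the most violated one. Exact separation therefore reduces to evaluating one quantile and one conditional mean. No claim is made on the cost of these evaluations. The cuts remain valid when uncertain coefficients multiply general integer or continuous variables.

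For 0-1 problems, let $T$ be a set of uncertain indices, let $d=a(\mathbf 1_T)-\mu\ge0$, and let $D=\sum_{i\in T}d_i$. For all $y\in[0,1]^n$,

$$a(\mathbf 1_T)\,y=\mu y+\sum_{i\in T}d_iy_i\ \ge\ \mu y+D\Big(\sum_{i\in T}y_i-|T|+1\Big).$$

Hence this basic inequality dominates inequality (4) of [14], built from $T$ and the mean scenario.

## 5 On the assumptions

The following examples hold for every $\varepsilon\in(0,1)$.

Consider first i.i.d. coefficients with mean $m$, and let $q_n$ be the quantile of a sum of $n$ of them. Suppose that in dimension $r\ge n$, some scenario of $cl(\mathcal B)$ is tight at $\mathbf 1$, as convexity implies. Averaging over the subsets of size $n$ gives $q_r/r\le q_n/n$. Since $q_r/r\to m$, both theorems fail for large $r$ as soon as $q_n<nm$ for some $n$.

**The exponent 2 cannot be reached.** Subadditivity is known to fail for Pareto laws with infinite mean [6]. A finite mean is not sufficient either. Take a density equal to $(y\ln y)^{-2}$ for large $y$, so that $yf'/f\to-2$. Truncate $n$ copies at $n/\ln n$. With probability tending to 1, none of them is changed. The truncated mean is $m-(1+o(1))/\ln n$, while the truncated average has standard deviation $O((\ln n)^{-3/2})$. Hence $q_n<nm$ for large $n$.

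**The threshold must depend on the family.** A gamma law with mean 1 tends to 0 in probability as its shape parameter tends to 0. So $q_1<m$ for a small enough shape.

**Bounded laws cannot simply be added to Theorem 1.** Let $A_1$ be uniform on $[0,1]$, and let $A_2$ be standard exponential. For $0<z\le\varepsilon$, direct integration gives

$$q(1,z)=1-\varepsilon+z-z\,e^{-q(1,z)/z}.$$

This function lies strictly below its tangent at $z=0$, so it is not convex.

## 6 Conclusion

For independent coefficients drawn from an admissible family, a linear chance constraint in nonnegative variables is convex below a tolerance which does not depend on the dimension. Symmetry and light tails are not needed, and the variances may be infinite. In this range, basic scenarios give an exact description, and an optimal scenario is a conditional mean. Finding practical values of the threshold for specific families remains open, as does the case of heavy tails on both sides.

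## Appendix: Examples of admissible laws

Rescaling a law only changes $C_0$, so the mean need not be normalized here. For each law below, $yf'/f$ tends to $-\infty$ or to $-(1+\alpha)$ with $\alpha>1$. This gives (A1). The kernels are checked from $(\kappa f)'=(m-y)f$.

| law | density, up to a constant | $\kappa(y)$ |
|---|---|---|
| gamma | $y^{k-1}e^{-y}$ | $y$ |
| beta prime (Pareto if $k=1$) | $y^{k-1}(1+y)^{-k-\alpha}$ | $y(1+y)/(\alpha-1)$ |
| inverse gamma | $y^{-\alpha-1}e^{-1/y}$ | $y^2/(\alpha-1)$ |
| lognormal | $y^{-1}e^{-(\ln y)^2/(2\nu^2)}$ | $\nu^2\int_0^1y^{1+w}e^{\nu^2(1-w^2)/2}\,dw$ |

In all four cases, $\kappa'$ is nonnegative, and it is bounded on $(0,1]$. For $y\ge1$, we have $\kappa'\le2\kappa/y$ and $\kappa\le Cy^2$. This proves (A2).

For the Weibull law $\mathbb P(\xi>y)=e^{-y^k}$, we have $\kappa'\to m/k$ at 0. Moreover

$$\kappa(y)=\frac{y^{1-k}}k\big(y-m+e(y)\big),\qquad e(y)=\mathbb E[\xi-y\mid\xi>y].$$

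At infinity, $e(y)\sim y^{1-k}/k$ and $e'(y)=ky^{k-1}e(y)-1\to0$. Hence $\kappa'(y)=y^{1-k}(2-k+o(1))/k$. This is bounded if $k\ge1$. If $k<1$, it is eventually positive and $O(\sqrt\kappa)$. So (A2) holds.
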